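\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Hypothesis H}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\One}{\operatorname{One}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Converse to the Separator Bound for\\ Graph Coalition Structure Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Small separators give fast algorithms for coalition structure generation over graphs. We ask whether any other property of a graph can give much faster ones. We prove that \emph{every} graph of treewidth $k$ can represent all 3-SAT instances with $k/\mathrm{polylog}\,k$ clauses, using edge sum valuations with weights $-1$, $0$ and $1$. The reduction is non-uniform: it runs in polynomial time given advice that depends only on the graph. Reductions through a grid minor cannot get beyond about $\sqrt{k}$ clauses. As a consequence, if 3-SAT with $m$ clauses requires circuits of size $2^{m^{1-o(1)}}$ for all large $m$, we obtain the complexity exponent of every class of graphs closed under taking subgraphs. The infimum of the $\gamma$ for which the problem is solvable in $2^{O(n^\gamma)}$ steps equals the infimum of the $\gamma$ for which the class has separators of size $O(n^\gamma)$. The main step is a structural theorem. Every graph of treewidth $k$ contains, as a minor, a layout of any circuit of size $k/\mathrm{polylog}\,k$ in which wires cross only inside grids, and one distinguished wire reaches all of these grids.
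\end{abstract}

\section{Introduction}

In \emph{coalition structure generation}, a set of agents is to be split into groups so that the total value of the groups is as large as possible. Voice, Polukarov and Jennings~\cite{VPJ11} placed the agents on a graph and asked how the graph affects the difficulty of this task. Their main technical result turns a separator theorem for a class of graphs into an algorithm for that class. For planar and minor free graphs it gives $n^{O(\sqrt n)}$ steps, and a reduction from 3-SAT indicates that this is close to optimal. The journal version~\cite{VPJ12} solves the problem in $O(k^{k+O(1)}n)$ steps given a tree decomposition of width $k$. The basic special case, in which a coalition is worth the sum of its edge weights, is correlation clustering~\cite{BBC}. Its approximability on sparse graphs is studied in~\cite{BKKZ}.

These results leave open whether separators are the right measure of difficulty in general. A class with large separators might have some other feature that an algorithm could use. The usual way to exclude this, introduced for graphical models in~\cite{CSH}, is to find a grid minor and place a planar instance in it. This works well for minor free graphs, whose grid minors have side linear in the treewidth~\cite{DH}. However, a general graph of treewidth $k$ is only known to contain a grid of side about $k^{1/9}$~\cite{CT}, or about $k^{1/6}$ by a recent preprint~\cite{Haj}. No improvement can pass $\sqrt k$, since a bounded degree expander of treewidth $k$ has only $O(k)$ nodes.

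Marx~\cite{Marx} proved a nearly tight bound, valid for all graph classes, for constraint satisfaction over large domains. There, one node can carry the values of many variables, so the paths that represent variables may overlap. Routing theory reduces such overlaps to two paths per node~\cite{CL}, but in a planar grid they cannot be removed. Coalition structure generation has a further difficulty, which is that coalitions have no names. A path of agents carries no information by itself. It does so only when compared with a reference coalition, and this reference must be physically present wherever the information is used. The absence of names matters: with at most two coalitions the edge sum problem is polynomial on planar graphs, whereas it is NP--hard there if the two coalitions are named and agents may prefer one of them~\cite{Bar}.

In this paper we overcome both difficulties and prove a nearly tight reduction for every graph.

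\subsection{Coalition structure generation over graphs}

Let $G=(N,E)$ be a graph with $n$ nodes, and let $v:2^N\to\mathbb R$ satisfy $v(\emptyset)=0$. Following~\cite{VPJ11,VPJ12}, we say that $v$ is \emph{independent of disconnected members} (IDM) if
\[
v(C\cup\{i\})-v(C)=v(C\cup\{i,j\})-v(C\cup\{j\})
\]
for all distinct non-adjacent $i,j\notin C$. The \emph{graph coalition structure generation} (GCSG) problem asks for a partition $\mathcal C$ of $N$ that maximises $\sum_{C\in\mathcal C}v(C)$, where $v$ is IDM. An \emph{edge sum} valuation is given by weights $v_e$, with $v(C)$ the total weight of the edges inside $C$. It is always IDM. We do not require coalitions to be connected, since splitting one into its components preserves the value.

\begin{definition}
Let $\mathcal S$ be a class of graphs. Its \emph{separator exponent} is the infimum of the $\gamma>0$ such that every $n$-node graph in $\mathcal S$ has a set of $O(n^\gamma)$ nodes whose removal leaves no component with more than $2n/3$ nodes. Its \emph{GCSG exponent} is the infimum of the $\gamma>0$ such that the GCSG problem over $\mathcal S$ can be solved in $2^{O(n^\gamma)}$ steps.
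\end{definition}

Our reductions are unconditional. To turn them into lower bounds we use the following assumption.

\begin{hypothesis}
For every $\epsilon>0$ and all sufficiently large $m$, 3-SAT with $m$ clauses has no Boolean circuit of size $2^{m^{1-\epsilon}}$.
\end{hypothesis}

The hypothesis is non-uniform because an arbitrary class of graphs need not be constructible. Unlike the exponential time hypothesis, it tolerates any saving of a factor $m^{o(1)}$ in the exponent, such as the factor of about $\sqrt{\log m}$ used in~\cite{FS}.

\subsection{Our main results}

Our first result applies to each graph individually.

\begin{theorem}\label{thm:main}
There are constants $a,k_0$ and a polynomial time algorithm with the following property. For every graph $G$ with $n$ nodes and treewidth $k\ge k_0$ there is an advice string of length $n^{O(1)}$. Given $G$, the advice, and any 3-CNF formula $\varphi$ with at most $k/\log^a k$ clauses, the algorithm outputs weights $v_e\in\{-1,0,1\}$ on the edges of $G$ and an integer $T$, such that:
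\begin{enumerate}
\item[(i)] if $\varphi$ is unsatisfiable, every coalition structure has value less than $T$;
\item[(ii)] if $\varphi$ is satisfiable, some structure with at most three coalitions has value $T$.
\end{enumerate}
\end{theorem}

The reduction therefore remains valid under any bound of three or more on the number of coalitions. Under Hypothesis H, three cannot be replaced by two, as planar grids show. Nor can the number of clauses be raised to $k^{1+\epsilon}$, by the algorithm of~\cite{VPJ12}. Theorem~\ref{thm:main} gives the converse announced in the title.

\begin{theorem}\label{thm:sep}
Assume Hypothesis H. For every class of graphs closed under taking subgraphs, the GCSG exponent equals the separator exponent. The same holds if only edge sum valuations with weights $\pm1$ are allowed.
\end{theorem}

The proofs rest on a substitute for the grid minor theorem that loses only a polylogarithmic factor. To state it, we need two definitions.

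\begin{definition}
A \emph{netlist} consists of a set of \emph{nets}, one of which is the \emph{ground} $s$, and a list of \emph{gates}. A gate is an ordered triple of nets, not necessarily distinct. The \emph{size} of a netlist is the number of its nets and gates.
\end{definition}

\begin{definition}\label{def:layout}
A \emph{$(c,g)$-layout} of a netlist is a graph in which some nodes are labelled by nets, and whose edges are divided into \emph{boxes}, \emph{triangles} and \emph{wire edges}, as follows.
\begin{enumerate}
\item[(a)] The boxes and triangles are pairwise node disjoint. A box is a $g\times g$ grid. Its labelled nodes, called \emph{ports}, are among the first $c$ nodes of its first row. A triangle is a 3-cycle of labelled nodes, each incident with exactly one wire edge.
\item[(b)] The two ends of a wire edge have the same label. Any two nodes with the same label are joined by a sequence of wire edges and of jumps between equally labelled ports of a box.
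\item[(c)] Each gate is assigned either a triangle of its own, labelled by its three nets, or a box that has ports labelled by its three nets. There are no other triangles.
\item[(d)] Every box has a port labelled $s$.
\end{enumerate}
\end{definition}

Condition (d) supplies the reference coalition. Our main technical result is the following.

\begin{theorem}\label{thm:layout}
For every integer $A\ge1$ there are $a',k_0$ such that the following holds. If $G$ has treewidth $k\ge k_0$, then every netlist of size at most $k/\log^{a'}k$ has, for some $c\ge2$, a $(c,c^A)$-layout that is a minor of $G$.
\end{theorem}

We borrow several ideas from the theory of routing. Well linked clusters and the grouping of their boundary edges come from~\cite{CKS}. Contracting small clusters and attaching them to large expanding ones by tendrils comes from~\cite{And,Chu,CCEL}. Playing a cut-matching game on disjoint random samples is due to Rao and Zhou~\cite{RZ}, and choosing random walks by the local lemma appears in~\cite{BFU}. The idea of passing a bit across a coalition that stays connected is taken from the planar reduction in~\cite{VPJ11}. What we add is a way to confine all overlaps to grids while a single net reaches every grid in use. It relies on sampling the ground much more densely than the other nets.

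Section~\ref{sec:clusters} finds the grids, and Section~\ref{sec:general} proves Theorem~\ref{thm:layout}. Section~\ref{sec:planar} builds the planar components and proves Theorem~\ref{thm:main}. Section~\ref{sec:sep} proves Theorem~\ref{thm:sep}.

\section{Clusters and Grid Minors}\label{sec:clusters}

Logarithms are to base two. We write $\delta(S)$ for the set of edges leaving $S$, and $e(S,S')$ for the number of edges between $S$ and $S'$. A \emph{separation} of a graph is a pair $(S_1,S_2)$ of node sets covering it, with no edge between $S_1\setminus S_2$ and $S_2\setminus S_1$. Its \emph{order} is $|S_1\cap S_2|$. A \emph{model} of a minor is given by disjoint connected \emph{branch sets}. A row or column of a grid model is the union of the corresponding branch sets. We use the following known results.

\begin{enumerate}
\item[(T1)] A graph of treewidth $k$ has a minor of maximum degree three, with $k^{O(1)}$ nodes and treewidth at least $k/\log^{O(1)}k$~\cite{CC15}.
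\item[(T2)] A graph of treewidth $k$ has a set $Z$ of $\Omega(k)$ nodes such that $|\delta(S)|\ge\min(|Z\cap S|,|Z\setminus S|)$ for all $S$~\cite{Reed}.
\item[(T3)] Treewidth $h^{O(1)}$ forces an $h\times h$ grid minor~\cite{CC16}.
\item[(T4)] Let $Y$ be a set of $r$ nodes in a graph with a model of the $h\times h$ grid, where $1\le r\le g$ and $h>r(g+2r)$. Suppose no separation $(S_1,S_2)$ of order less than $r$ has $Y\subseteq S_1$ and a row of the model in $S_2$. Then the graph has a model of the $g\times g$ grid in which each of the first $r$ branch sets of the first row contains a node of $Y$~\cite[statement 2.1]{MSW}.
\item[(T5)] Given an even number $m$ of points, one can adaptively choose $O(\log^2m)$ bisections so that, if a perfect matching across each is supplied in turn, the union of the matchings has edge expansion $\Omega(1)$~\cite{KRV}.
\item[(T6)] An $m$-node graph with edge expansion at least $\beta\in(0,1)$ and maximum degree at most $d$ contains as a minor every graph with at most $(\beta/d)^{c_0}\,m/(c_0\log m)$ nodes and edges, where $c_0$ is an absolute constant~\cite{CN}.
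\item[(T7)] A weighted graph with $n$ nodes and minimum cut $\lambda>0$ has at most $n^{2j}$ cuts of weight at most $j\lambda$, for each integer $j\ge1$~\cite{KS}.
\end{enumerate}

In proving Theorem~\ref{thm:layout} we may replace $G$ by a minor. So, throughout this section and the next, $G=(N,E)$ is connected, has maximum degree three and $n=k^{O(1)}$ nodes, and contains a set $Z$ as in (T2) with $|Z|\ge k/\log^{O(1)}k$. Put
\[
L=\lceil\log 3n\rceil=\Theta(\log k),\qquad \alpha=\frac1{4L}.
\]
Then $2|E|\le2^L$. We always assume that $k$, and hence $L$, is sufficiently large.

For $K\ge3$, call $S\subseteq N$ \emph{$K$-small} if $|\delta(S)|\le K$ and $|Z\cap S|\le|Z|/2$. For $S\subseteq C\subseteq N$, let $\mu_C(S)$ be the number of edges of $\delta(C)$ with an end in $S$.

\begin{lemma}\label{lem:partition}
Every set of nodes can be partitioned into connected $K$-small sets, called \emph{$K$-clusters}, such that:
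\begin{enumerate}
\item[(i)] $e(S,C\setminus S)\ge\alpha\min(\mu_C(S),\mu_C(C\setminus S))$ for every cluster $C$ and $S\subseteq C$;
\item[(ii)] if a union $S$ of clusters is $K$-small, then $\sum_{C\subseteq S}|\delta(C)|\le L|\delta(S)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Singletons are $K$-small. Let $\psi(b)=b\log 2b$, and choose a partition into nonempty $K$-small sets that minimises $\sum_C\psi(|\delta(C)|)$. Merging the parts inside a $K$-small set cannot decrease this sum. As $b\le\psi(b)\le Lb$ for $1\le b\le|E|$, this gives (ii).

Suppose (i) fails. Then a part with $b$ boundary edges splits into two sets carrying $x\le y$ of them and joined by $u<\alpha x$ edges. Both sets are $K$-small, since $x+u\le b/\sqrt2$ and $y+u\le b$. Moreover,
\[
\psi(x+u)+\psi(y+u)\le\psi(b)+2uL-x/2<\psi(b),
\]
a contradiction. Finally, every component of a part has a boundary edge, so (i) implies that the part is connected.
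\end{proof}

Given an integer $q\ge3$, we divide each cluster $C$ into connected \emph{cells}. If $|\delta(C)|<q$, the cluster is a single cell. Otherwise, root a spanning tree of $C$ at a leaf and repeatedly cut off a lowest subtree with $\mu_C\ge q$. Such a subtree has $\mu_C\le3q$. Add the final remainder to an adjacent cell. Thus every cell has $\mu_C\le4q$, and if $C$ has two or more cells then each has $\mu_C\ge q$.

The next lemma shows that paths entering a cluster through different cells can be brought to different ports of a grid.

\begin{lemma}\label{lem:box}
There is an absolute integer $b_0$ such that the following holds whenever $g\ge c$ and $q\ge(cgL)^{b_0}$. Let $C$ be a cluster with at least two cells, and let $X\subseteq C$ with $1\le|X|\le c$. Then $G[C]$ has a model of the $g\times g$ grid in which the first $c$ branch sets of the first row cover $X$, and none of them contains nodes of $X$ from two different cells.
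\end{lemma}

\begin{proof}
Put $K'=6c/\alpha^2$ and $h=LK'+c+c(g+2c)+1$. Apply Lemma~\ref{lem:partition} to the set $C$ with parameter $K'$, and call the resulting sets \emph{parts}. Contract the parts to obtain a graph $C^*$, of treewidth $k^*$.

Some $k^*+1$ or fewer parts can be removed from $C^*$ so that every remaining component has $\mu_C\le|\delta(C)|/2$. Each removed part satisfies the same bound, because $q\ge2K'$. These components and parts partition $C$. At most $(k^*+1)K'$ edges run between them, and by Lemma~\ref{lem:partition}(i) at least $\alpha|\delta(C)|/2$ do. So $k^*+1\ge\alpha q/(2K')$. For $b_0$ large, (T3) gives a model $J$ of the $h\times h$ grid in $G[C]$ whose branch sets are unions of parts.

Among the separations $(S_1,S_2)$ of $G[C]$ with $X\subseteq S_1$ and a row of $J$ in $S_2$, choose one of least order $r$. Then $1\le r\le c$, since $C$ is connected and $(X,C)$ is a candidate. Let $Y=S_1\cap S_2$ and $S=S_2\setminus S_1$.

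We claim that no cell is contained in $S_1$. Suppose one is. Then $\mu_C(C\setminus S)\ge q>3c/\alpha$, while $e(S,C\setminus S)\le3c$. Hence $\mu_C(S)\le3c/\alpha$ and $|\delta(S)|\le6c/\alpha$. Move each part $P$ that is split by $S$ wholly into or out of $S$, according to which side carries more edges of $\delta(P)$. The nodes of $P$ that move carry at most $e(P\cap S,P\setminus S)/\alpha$ of these edges. So the resulting set $S'$ has $|\delta(S')|\le|\delta(S)|/\alpha\le K'$. By Lemma~\ref{lem:partition}(ii), it consists of at most $LK'$ parts. But the row in $S_2$ has at least $h-c>LK'$ branch sets avoiding $Y$, and these lie in $S'$. This proves the claim.

Every column of $J$ that avoids $Y$ meets the row in $S_2$, and so lies in $S$. Therefore every row that avoids $Y$ also lies in $S$. Choosing $h-c$ such rows and columns gives a model $J'$ of the $(h-c)\times(h-c)$ grid in $G[S_2]$, each row of which contains a row of $J$. Suppose a separation $(S_1',S_2')$ of $G[S_2]$ of order less than $r$ has $Y\subseteq S_1'$ and a row of $J'$ in $S_2'$. Then $(S_1\cup S_1',S_2')$ contradicts the choice of $r$. So (T4) gives a $g\times g$ grid model in $G[S_2]$ whose first $r$ branch sets contain one node of $Y$ each.

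By the claim, for every cell $B$, each component of $G[B\cap S_1]$ meets $Y$. Cover $B\cap S_1$ by disjoint trees with one node of $Y$ each, and add each tree to the branch set containing that node. Since $X\subseteq S_1$, the resulting model is as required.
\end{proof}

\section{General Graphs}\label{sec:general}

We now prove Theorem~\ref{thm:layout}. Fix
\[
t=L^6,\quad R=L^{35},\quad c=L^{147},\quad g=c^A,\quad q=(cgL)^{b_0},\quad K=R^4q.
\]
These are all polylogarithmic in $k$, so $K\le|Z|/4$. Partition $N$ into $K$-clusters and the clusters into cells. A cluster has at most $R^4$ cells.

Let $\Gamma$ be the loopless multigraph obtained by contracting the clusters. We speak of \emph{vertices} of $\Gamma$ and \emph{nodes} of $G$. For a set $S$ of vertices, $\vol(S)$ is the sum of their degrees and $z(S)$ is the number of nodes of $Z$ in their clusters. Each vertex $u$ has $z(u)\le\deg u\le K$. Lemma~\ref{lem:partition}(ii) gives
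\begin{align}
|\delta(S)|&\ge\vol(S)/L&&\text{if }\vol(S)<K,\label{eq:small}\\
|\delta(S)|&\ge K/L&&\text{if $S$ and its complement have volume at least $K$.}\label{eq:large}
\end{align}
Indeed, the set in~\eqref{eq:small} is $K$-small. In~\eqref{eq:large}, either $|\delta(S)|>K$ or one of the two sides is $K$-small.

\subsection{Hubs and Channels}

Call a set $Q$ of vertices \emph{expanding} if
\[
e(S,Q\setminus S)\ge\frac{\min(\vol(S),\vol(Q\setminus S))}{4L^2}\qquad\text{for all }S\subseteq Q,
\]
where volumes are taken in $\Gamma$. Fix a maximal family of disjoint expanding sets of volume at least $K$, and call its members \emph{hubs}.

The \emph{lazy walk} stays put with probability $1/2$ and otherwise follows a uniformly random incident edge. The \emph{walk in a hub $Q$} is the same, except that it stays put instead of leaving $Q$. Its stationary distribution is $\pi_Q(u)=\deg u/\vol(Q)$.

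\begin{lemma}\label{lem:walks}
From any vertex, the lazy walk reaches a hub within $t$ steps with probability at least $1/2$. From any vertex of a hub $Q$, the walk in $Q$ is at $y\in Q$ after $t$ steps with probability at least $\pi_Q(y)/2$.
\end{lemma}

\begin{proof}
Let $S$ be a set of vertices outside the hubs. Split it repeatedly along cuts that violate the expansion condition. A vertex is on the side of smaller volume at most $L$ times, so at most $\vol(S)/(4L)$ edges are cut. The final pieces are expanding, so by maximality they have volume less than $K$. Summing~\eqref{eq:small} over them gives $\vol(S)/L\le|\delta(S)|+\vol(S)/(2L)$. Thus $|\delta(S)|\ge\vol(S)/(2L)$, and in particular there is a hub.

By the Dirichlet form of Cheeger's inequality~\cite{Chung}, the lazy walk killed at the hubs has spectral radius $1-\Omega(L^{-2})$. By the usual form, the walk in a hub has spectral gap $\Omega(L^{-4})$. So the probability of avoiding the hubs for $t$ steps, and the relative deviation from $\pi_Q(y)$ after $t$ steps, are both at most $2^L\exp(-\Omega(L^2))\le1/2$.
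\end{proof}

A \emph{tendril} from a vertex $u$ is a lazy walk from $u$, stopped on first reaching a hub and conditioned to stop within $t$ steps. It is trivial if $u$ is in a hub. A \emph{leg} from a vertex $x$ of a hub $Q$ is generated by drawing its \emph{foot} $y$ from $\pi_Q$, and then taking a $t$-step walk in $Q$ from $x$ conditioned to end at $y$. By Lemma~\ref{lem:walks}, the law of a tendril or leg is at most twice that of the corresponding unconditioned walk.

\begin{definition}
A \emph{channel} $P$ consists of an edge of $\Gamma$, called its \emph{base}, and one possible tendril from each endpoint of the base. Its weight $w(P)$ is the product of the probabilities of the two tendrils. Its two \emph{ends} are the last vertices of the tendrils. A \emph{realisation} of $P$ is the union of the base, the tendrils, and three independent legs from each end.
\end{definition}

A realisation is a connected subgraph of $\Gamma$ with between $1$ and $9t$ edges. It \emph{meets} a cell if one of its edges, viewed in $G$, has an endpoint in that cell. For $D\ge q$, two realisations \emph{$D$-overlap} if they meet a common cell or share a vertex of degree at most $D$.

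\begin{lemma}\label{lem:overlap}
For every fixed realisation $\rho$ of a channel and every $D\ge q$,
\[
\sum_Pw(P)\Pr[\text{the realisation of $P$ $D$-overlaps $\rho$}]\le L^{19}D.
\]
\end{lemma}

\begin{proof}
Weighted by $w$, the tendrils start from the measure $u\mapsto\deg u$. This measure is stationary for the lazy walk and sends mass one across each edge per step. So the tendrils use each edge with total weight at most $2t$, and
\begin{equation}\label{eq:ends}
\sum_u\deg u\cdot\Pr[\text{the tendril from $u$ ends at $x$}]\le2(t+1)\deg x.
\end{equation}
By stationarity within the hubs, the legs then use each edge with total weight at most $3\cdot2\cdot2(t+1)t$. Including the bases, each edge is used with total weight at most $16t^2$.

Now $\rho$ meets at most $18t$ cells and has at most $18t$ vertices. A realisation that $D$-overlaps it must therefore use one of at most $18t(4q+D)\le90tD$ specific edges. The sum is at most $1440t^3D\le L^{19}D$.
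\end{proof}

Let $W$ be the weighted multigraph on the hubs in which each channel $P$ is an edge of weight $w(P)$ joining the hubs that contain its ends. For a set $\mathcal A$ of hubs, let $w(\partial\mathcal A)$ be the weight of the corresponding cut, and put
\[
\zeta(\mathcal A)=\sum_uz(u)\Pr[\text{the tendril from $u$ ends in a hub of $\mathcal A$}].
\]
The total mass of $\zeta$ is $|Z|$, and~\eqref{eq:ends} gives $\zeta(Q)\le4t\vol(Q)$ for each hub $Q$.

\begin{lemma}\label{lem:cuts}
For every partition of the hubs into nonempty sets $\mathcal A$ and $\mathcal B$,
\[
w(\partial\mathcal A)\ge K/L\qquad\text{and}\qquad w(\partial\mathcal A)\ge\tfrac14\min(\zeta(\mathcal A),\zeta(\mathcal B)).
\]
\end{lemma}

\begin{proof}
Draw one tendril from each vertex, independently, and let $S$ be the set of vertices whose tendril ends in $\mathcal A$. Then $w(\partial\mathcal A)=\EE|\delta(S)|$. Both $S$ and its complement contain a hub, so~\eqref{eq:large} gives the first bound.

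Let $M=\min(\zeta(\mathcal A),\zeta(\mathcal B))$. The variable $z(S)$ has mean $\zeta(\mathcal A)$ and variance at most $KM$. By the property of $Z$,
\[
\EE|\delta(S)|\ge\frac{\EE\bigl[z(S)(|Z|-z(S))\bigr]}{|Z|}\ge\frac{\zeta(\mathcal A)\zeta(\mathcal B)-KM}{|Z|}\ge\frac M2-\frac M4.\qedhere
\]
\end{proof}

\subsection{Sampling}

We need a collection of channels that crosses every cut of $W$ many times and has few overlaps. Put $\varepsilon=1/100$. We use the following form of Chernoff's bound: a sum of independent variables in $[0,b]$ is at least $\lambda$ with probability at most $2^{-\lambda/b}$, provided $\lambda$ is at least six times its mean.

\begin{lemma}\label{lem:sample}
Let $\nu$ be a measure on a finite set $\Omega$ with $1\le\nu(\Omega)\le2^L$. Let $\omega\ge0$ be a symmetric function on $\Omega\times\Omega$ with $\sum_y\nu(y)\omega(x,y)\le L^{-3}$ for all $x$. Let $\mathcal X$ be a family of subsets of $\Omega$ with $\sum_{X\in\mathcal X}e^{-\nu(X)/16}\le1/10$. Then there is a finite sequence $(x_i)$ in $\Omega$ that has at least $\nu(X)/4$ terms in each $X\in\mathcal X$, and satisfies $\sum_{j\ne i}\omega(x_i,x_j)\le\varepsilon$ for all $i$.
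\end{lemma}

\begin{proof}
Call $x$ and $y$ \emph{close} if $\omega(x,y)>L^{-2}$. The set $B(x)$ of points close to $x$ has measure at most $1/L$. Make $\lceil\nu(\Omega)\rceil$ independent draws $y_i$ from $\nu/\nu(\Omega)$, and keep those that are close to no earlier draw.

Fix $X\in\mathcal X$. The sum $\sum_i\nu(X\cap B(y_i))$ has independent terms in $[0,1]$, and by symmetry its mean is at most $2\nu(X)/L$. So it reaches $\nu(X)/2$ with probability at most $2^{-\nu(X)/2}$. While its partial sum is below $\nu(X)/2$, the next draw is a kept point of $X$ with conditional probability at least $\nu(X)/(2\nu(\Omega))$. Comparison with a binomial variable of mean at least $\nu(X)/2$ shows that fewer than $\nu(X)/4$ points of $X$ are kept with probability at most $2^{-\nu(X)/2}+e^{-\nu(X)/16}$.

Now fix $i$ and condition on $y_i$. The sum of $\omega(y_i,y_j)$ over the other draws that are not close to $y_i$ has terms at most $L^{-2}$ and mean at most $2L^{-3}$. It exceeds $\varepsilon$ with probability at most $2^{-\varepsilon L^2}$. The failure probabilities, summed over all $X$ and $i$, total less than one.
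\end{proof}

Call a hub $Q$ \emph{fat} if its vertices of degree at least $R^2q$ have $\pi_Q$-measure at least $L^{-7}$, and \emph{lean} otherwise. There are two cases.
\begin{itemize}
\item \emph{Fat case:} the fat hubs carry at least half of $\zeta$. We call them \emph{active} and put $K_1=Rq$.
\item \emph{Lean case:} otherwise. We call the lean hubs \emph{active} and put $K_1=R^3q$.
\end{itemize}
In both cases put $K_0=K_1/R$. Gates will be assigned boxes in the fat case and triangles in the lean case.

Each channel we use will be either a \emph{ground} channel or a \emph{signal} channel. Realisations of two signal channels \emph{conflict} if they $K_1$-overlap. If at least one of the channels is a ground channel, the realisations conflict if they $K_0$-overlap. The \emph{conflict probability} of two channels refers to independent realisations.

A \emph{random channel at $u$} has a uniformly random base incident with $u$, and independent tendrils. It equals any given $P$ with such a base with probability $w(P)/\deg u$. If $u$ lies in a hub, then $u$ is an end of this channel, and we call the three legs at that end its \emph{home legs}.

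A random \emph{chip} in an active hub $Q$ is the following tuple of signal channels, recorded together with the vertices at which they are drawn.
\begin{itemize}
\item In the fat case, draw $u$ from $\pi_Q$ conditioned on $\deg u\ge R^2q$, and take three independent random channels at $u$.
\item In the lean case, draw six independent vertices from $\pi_Q$, and take an independent random channel at each.
\end{itemize}
The \emph{defect} of a chip is the sum of the conflict probabilities over pairs of its channels. In the lean case we add, for each home leg, the probability that it visits a vertex of degree greater than $K_0=R^2q$. By Lemma~\ref{lem:overlap} and the stationarity of $\pi_Q$, the expected defect is at most
\[
\frac{3L^{19}K_1}{R^2q}\quad\text{(fat case)},\qquad\frac{30L^{19}K_1}{K}+36(t+1)L^{-7}\quad\text{(lean case)}.
\]
Both bounds tend to zero. So with probability at least $1/2$ a chip is \emph{good}, meaning that its defect is at most $\varepsilon$.

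\begin{lemma}\label{lem:stock}
Let $p=L^3/K$. There is a collection of ground channels, of signal channels coloured $1,\dots,L^3$, and of good chips, with the following properties.
\begin{enumerate}
\item[(i)] The ground channels form a connected spanning subgraph of $W$, and every hub contains an end of one. Every vertex of degree greater than $K_1$ is incident with the base of one.
\item[(ii)] In each colour, at least $p\,w(\partial\mathcal A)/4$ channels cross each cut $\mathcal A$ of $W$.
\item[(iii)] Each active hub $Q$ has at least $p\vol(Q)/8$ chips.
\item[(iv)] For each channel, including those in chips, the conflict probabilities with all other channels outside its own chip sum to at most $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_0=L^3/K_1$. The set $\Omega$ has three kinds of points: a ground copy of each channel $P$, of measure $p_0w(P)$; a copy of $P$ in each colour, of measure $p\,w(P)$; and the possible chips in each active hub $Q$, whose measure is $p\vol(Q)$ times their probability. Then $1\le\nu(\Omega)\le2^L$. Let $\omega(x,y)$ be the sum of the conflict probabilities between a channel of $x$ and a channel of $y$.

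A channel $P$ occurs in chips with total measure at most $12L^7p\,w(P)$. Indeed, a chip has at most six positions, the conditioning in the fat case costs at most $L^7$, and the base of $P$ has two endpoints. So $P$ occurs as a signal channel with total measure at most $L^8p\,w(P)$. Lemma~\ref{lem:overlap} gives
\[
\sum_y\nu(y)\omega(x,y)\le6L^{19}\bigl(p_0K_0+L^8pK_1\bigr)\le\frac{6(L^{22}+L^{30})}{R}\le L^{-3}.
\]

Let $\mathcal X$ contain, for each cut of $W$, the set of ground channels crossing it and the set of channels of each colour crossing it. By Lemma~\ref{lem:cuts}, every cut has $p\,w(\partial\mathcal A)\ge L^2$. So (T7) gives
\begin{equation}\label{eq:union}
\sum_{\text{cuts }\mathcal A}e^{-p\,w(\partial\mathcal A)/16}\le\sum_{j\ge1}2^{2(j+1)L}e^{-jL^2/16}=e^{-\Omega(L^2)}.
\end{equation}
Add to $\mathcal X$ the set of ground channels with an end in each hub, the set of ground channels whose base is incident with each vertex of degree greater than $K_1$, and the set of good chips in each active hub. These are at most $3\cdot2^L$ further sets, each of measure at least $L^3/2$. Since $p_0\ge p$, Lemma~\ref{lem:sample} applies. Discarding the chips that are not good gives the collection.
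\end{proof}

\subsection{Building the Layout}

\begin{proof}[Proof of Theorem~\ref{thm:layout}]
Represent the netlist by a graph $F$ of maximum degree three. Each net becomes a path with one node for each of its occurrences in a gate, and one extra node at an end. Let $s_0$ be the extra node of the ground. Each gate becomes a node adjacent to its three occurrences. The size of $F$ is linear in that of the netlist. Fix a collection as in Lemma~\ref{lem:stock}.

\medskip\noindent\emph{Step 1: routing between hubs.}
Place $m=2\lfloor p|Z|/L^7\rfloor$ tokens independently on the active hubs, with probabilities proportional to $\zeta$. A set $\mathcal A$ of hubs receives at most $4p\zeta(\mathcal A)/L^7$ tokens in expectation. Recall that $\zeta(Q)\le4t\vol(Q)$ and $p\vol(Q)\ge L^3$. By Lemma~\ref{lem:cuts}, Chernoff's bound and~\eqref{eq:union}, there is a placement in which:
\begin{itemize}
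\item every cut $\mathcal A$ has a side with at most $p\,w(\partial\mathcal A)/4$ tokens;
\item every hub $Q$ has at most $p\vol(Q)/32$ tokens, and so at least four chips per token.
\end{itemize}

Take any bisection of the tokens and any colour. The imbalance between the two halves on one side of a cut is at most the number of tokens on either side. By Lemma~\ref{lem:stock}(ii) and the integral max-flow min-cut theorem, the two halves can be matched along edge disjoint, possibly empty, paths of that colour in $W$.

Apply (T5), using a new colour in each round. We obtain an expander on the tokens of degree at most $L^3$, whose edges are paths that share no member of the collection. Removing parallel edges reduces its expansion by a factor of at most $L^3$. Since $m\ge k/\log^{O(1)}k$, (T6) shows that it contains $F$ as a minor when $a'$ is large enough. As $F$ has maximum degree three, the expander contains a subdivision of $F$. Thus the nodes of $F$ sit at distinct tokens, the edges of $F$ are walks in $W$, and no coloured channel of the collection is used twice.

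\medskip\noindent\emph{Step 2: links.}
We select channels from the collection, called \emph{links}, and \emph{join} certain pairs of them. To join two links at a hub is to pair a previously unused leg of each in that hub. The joins define a multigraph $\Lambda$ on the links.
\begin{itemize}
\item Every ground channel is a link. At each hub, list the ground links with an end there and join consecutive ones. By Lemma~\ref{lem:stock}(i), the ground links form a connected subgraph of $\Lambda$. Represent $s_0$ by a ground link with an end in its hub.
\item Represent every other node of a net by the first channel of an unused chip in its hub.
\item Represent a gate by all the channels of an unused chip in its hub. In the fat case, these three links are its \emph{terminals}. In the lean case, join the six links in a cycle and take the first, third and fifth as terminals. Associate the terminals with the three edges of $F$ at the gate.
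\item For an edge of $F$, take the first channel of an unused chip at the hub of one endpoint, followed by the channels of the walk from that endpoint. Join consecutive links, and join the first and last to the links that represent the endpoints. At a gate, use the associated terminal.
\end{itemize}
Channels taken from chips are always joined by their home legs. At most four chips per token and three legs per end are used. The graph $\Lambda$ has maximum degree at most five.

\medskip\noindent\emph{Step 3: removing conflicts.}
For each join at a hub $Q$, draw one vertex from $\pi_Q$ and use it as the foot of both legs. Make all other random choices independently. Each link then has a correctly distributed realisation, and links that are not adjacent in $\Lambda$ have independent realisations.

There is a bad event for each pair of non-adjacent links, namely that they conflict. In the lean case there is also one for each home leg of a gate link, namely that it visits a vertex of degree greater than $K_0$. By Lemma~\ref{lem:stock}(iv) and the goodness of the chips, the bad events involving any one link have total probability at most $2\varepsilon$.

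A bad event is mutually independent of all events that involve neither its links nor their neighbours. These are at most twelve links, so the remaining events have total probability at most $24\varepsilon<1/4$. The Lov\'asz local lemma, with the weight of each event set to twice its probability, gives an outcome with no bad event. Fix it, and identify each link with its realisation.

\medskip\noindent\emph{Step 4: the minor.}
Call a vertex of $\Gamma$ \emph{open} if it lies on a ground link and its cluster has at least two cells. For such a cluster, let $X$ be the set of its nodes that are endpoints of edges of links. The links meeting a given cell are pairwise adjacent in $\Lambda$, so there are at most six of them. Hence $|X|\le54tR^4\le c$. Use Lemma~\ref{lem:box} to contract each open cluster to a $g\times g$ grid, which will be a box. Contract every other cluster to a single node. Between clusters, keep only the edges of links.

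Each link now becomes a subgraph of this minor, and it is connected if jumps within a box are allowed. Joined links share a foot, so they share a node or visit a common box.

We claim that non-adjacent links are node disjoint. If they shared a node of a box, they would meet a common cell by Lemma~\ref{lem:box}. The same holds if they shared a cluster with only one cell. Any other shared node is a vertex lying on no ground link. Then both links are signal links, and the vertex has degree at most $K_1$ by Lemma~\ref{lem:stock}(i). In every case the links would conflict, which proves the claim.

Assign each ground link to the net $s$, and each link representing a node or edge of a net to that net. Assign the links of an edge at a gate to the net at its other endpoint.

In the fat case, assign each terminal to the net of its edge, and label the nodes of every link by its net. Links of different nets are non-adjacent, so the labels are well defined. The bases of the three terminals of a gate are incident with a common vertex of degree at least $R^2q>K_1$. This vertex is open by Lemma~\ref{lem:stock}(i), and we assign its box to the gate.

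In the lean case, reduce each of the six links of a gate to the union of its home legs, and call the results $H_1,\dots,H_6$. Their vertices have degree at most $K_0$, and these links are not adjacent to ground links. So none of their vertices is open. Each $H_i$ is therefore connected without jumps, and two of them intersect exactly when they are consecutive on the cycle. Thus $H_2$, $H_4$ and $H_6$ contain disjoint paths joining $H_1$, $H_3$ and $H_5$ in pairs, with interiors outside these three sets.

For odd $i$, the set $H_i$ is joined to one link $P$ outside the cycle, and $P$ has exactly one other neighbour $P'$, which is disjoint from $H_1,\dots,H_6$. Replace $P$ by a path in it, with jumps allowed, that starts from $P'$ and stops at its first node in $H_i$. The last step of this path is an edge, since $H_i$ avoids the boxes. Contract $H_1$, $H_3$ and $H_5$ to nodes, and the three connecting paths to edges. This gives a triangle with one wire edge at each node. Label each of these nodes by the net of its wire edge, and the nodes of all remaining links by their nets.

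In both cases, delete whatever is unused. Conditions (a)--(c) of Definition~\ref{def:layout} hold by construction. Condition (d) holds because every open vertex lies on a ground link.
\end{proof}

\section{Planar Graphs}\label{sec:planar}

It remains to fill the boxes. A \emph{signed} graph has all weights $\pm1$. A \emph{disagreement} of a coalition structure is a positive edge between two coalitions, or a negative edge inside one. The value of the structure is the number of positive edges minus the number of disagreements. We write $x\sim y$ if $x$ and $y$ are in the same coalition.

Our basic component is the \emph{choice triangle} $(x;y,z)$, in which $xy$ and $xz$ are positive and $yz$ is negative. It always has at least one disagreement, and it has exactly one if and only if $x\sim y$ or $x\sim z$. Suppose a signed multigraph is an edge disjoint union of $\tau$ choice triangles and some single edges. Then every structure has at least $\tau$ disagreements, and we call it \emph{tight} if it has exactly $\tau$. In a tight structure, every triangle satisfies the condition above and no single edge is a disagreement.

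Let $\One(x;y,z)$ be the choice triangle $(x;y,z)$ together with a second negative edge $yz$. It is tight exactly when one of $y,z$ is in the coalition of $x$ and the other is not.

The \emph{wheel} has a centre $h$ and a rim $r_1,\dots,r_6$. Its six faces carry the components
\[
\One(h;r_i,r_{i+1})\quad(1\le i\le4),\qquad\One(r_1;h,r_6),\qquad\One(r_5;h,r_6).
\]
It is a plane multigraph whose outer face contains the rim nodes in order.

\begin{lemma}\label{lem:wheel}
In every tight structure on the wheel, $r_1\sim r_5$, and at least one of $r_3,r_6$ is in their coalition. Both of the following structures are tight:
\[
\{r_1,r_5,r_3,h\},\ \{r_6,r_2,r_4\}\qquad\text{and}\qquad\{r_1,r_5,r_6\},\ \{r_3\},\ \{h,r_2,r_4\}.
\]
\end{lemma}

\begin{proof}
Membership of the coalition of $h$ alternates along $r_1,\dots,r_5$. If $r_1\sim h$, then $r_1\sim r_3\sim r_5$. Otherwise neither $r_1$ nor $r_5$ is with $h$, and the last two components give $r_1\sim r_6\sim r_5$. Each displayed structure satisfies all six conditions.
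\end{proof}

\begin{lemma}\label{lem:planar}
There is an absolute integer $A$ such that the following holds for $c\ge2$. Consider a box of side $c^A$ in which at least one port is \emph{marked}, and a 3-CNF formula $\Phi$ whose variables are the ports. In polynomial time one can find a signed graph $D$ of maximum degree three, an integer $\tau$, and a model of $D$ in the box. Each port lies in the branch set of its own leaf of $D$, with which we identify it. Moreover:
\begin{enumerate}
\item[(i)] Every structure on $D$ has at least $\tau$ disagreements. If it has exactly $\tau$, then the marked ports share a coalition, and $\Phi$ is satisfied by making exactly the ports in that coalition true.
\item[(ii)] For every assignment satisfying $\Phi$ in which the marked ports are true, there is a structure $(C_1,C_2,C_3)$ with $\tau$ disagreements that has the true ports in $C_1$ and the false ports in $C_2$. Some of these sets may be empty.
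\end{enumerate}
\end{lemma}

\begin{proof}
There are $O(c^3)$ distinct clauses. Draw the incidence graph of $\Phi$ in a disc, with the ports on the boundary in their given order and with $c^{O(1)}$ crossings. Replace each crossing by Lichtenstein's crossover formula~\cite{Lich}. This gives a formula of size $c^{O(1)}$, drawn without crossings, whose satisfying assignments restrict exactly to those of $\Phi$. By repeating literals, we may assume that each clause has three.

We first build a signed multigraph that follows this drawing. Certain nodes are \emph{reference} nodes.
\begin{itemize}
\item Each variable is a node $x$. The marked ports are reference nodes.
\item Each clause has a node for each of its literals, $l_1,l_2,l_3$, a node $u$, and a new reference node $o$. They form the choice triangles $(u;l_1,l_2)$ and $(o;u,l_3)$.
\item If $l_i$ stands for $\neg x$, join it to $x$ by a negative edge. If it stands for $x$, add a new node $\bar x$, a new reference node $o'$ and the component $\One(o';x,\bar x)$, and join $l_i$ to $\bar x$ by a negative edge.
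\end{itemize}
Call the negative edges at the nodes $l_i$ in the last item \emph{connectors}.

Next we tie the reference nodes together. Regard the triangles and $\One$ components as filled regions, and call the remaining regions of the disc \emph{faces}. Without the connectors, the drawing consists of disjoint contractible pieces, each touching the boundary in at most one point. These pieces do not separate the disc, so one can pass from any face to any other by crossing connectors. Choose a spanning tree of the faces under this adjacency.

Put a new node in each face, and join each reference node by a positive edge to the node of one incident face. For each connector $xy$ crossed by the spanning tree, delete it and insert a wheel. Add negative edges $xr_3$ and $r_6y$, and positive edges from $r_1$ and $r_5$ to the nodes of the two adjacent faces. The result is planar because $r_1,r_3,r_5,r_6$ occur in this cyclic order. Let $\tau$ be the total number of choice triangles.

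In a tight structure, Lemma~\ref{lem:wheel} puts all reference nodes in one coalition, whose members we call true. The two ends of a connector are never both true, whether or not a wheel was inserted. Each clause has a true node $l_i$, and the corresponding literal is then true. So the formula is satisfied.

Conversely, take a satisfying assignment in which the marked ports are true. Give each $\bar x$ and $l_i$ the value of its literal, and each $u$ the value $l_1\vee l_2$. Put the true nodes, reference nodes and face nodes in $C_1$, and the false nodes in $C_2$. Exactly one end of each connector $xy$ is true. If it carries a wheel, use the first structure of Lemma~\ref{lem:wheel} when $x$ is false and the second when $x$ is true, adding the listed sets to $C_1,C_2,C_3$ in order. The result is tight.

We now reduce the degrees. Attach a new leaf to each port by a positive edge, and regard these leaves as the ports. Properties (i) and (ii) still hold. Replace every other node, of degree $d$ say, by a positive grid with $d+1$ rows and $d$ columns, attaching its $d$ edges in order to the tops of the columns. Split each node of degree four into two nodes joined by a positive edge, shared by its row and its column, preserving planarity. Call the resulting subgraph a \emph{block}.

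In any structure, a block can be moved into a single coalition without increasing the number of disagreements. This is clear if more than $d$ of its edges are cut. Otherwise some row is uncut, and we move the block to the coalition of that row. Each outside edge whose endpoint moves is paid for by a cut edge in its own column. So the new graph $D$ also satisfies (i) and (ii).

Finally, $D$ has size $c^{O(1)}$ and is drawn in a disc with the ports on the boundary. Add a node adjacent to all the ports, triangulate, and take a visibility representation~\cite{TT} in which this node is the top bar and its edge to the first port is leftmost. Deleting the top bar leaves a model of $D$ in a grid of side $c^{O(1)}$, with the ports reaching the first row in order. A further $O(c)$ rows route them to their prescribed positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\lfloor k/\log^ak\rfloor$. Writing Valiant's universal circuit~\cite{Val} as clauses gives a fixed 3-CNF formula $\Psi$ of size $O(m\log m)$ with designated \emph{control} variables. From any $\varphi$ with at most $m$ clauses, one computes in polynomial time values for the control variables under which $\Psi$ is satisfiable if and only if $\varphi$ is.

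Define a netlist whose nets are $s$, the two literals of each variable of $\Psi$, and one net $u$ for each clause. We give each gate $(x,y,z)$ one of three types: \emph{choice}, expressing $x\to(y\vee z)$; \emph{clash}, expressing $\neg(y\wedge z)$; or \emph{void}, expressing nothing. The gates are as follows.
\begin{itemize}
\item For each variable $x$, a choice gate and a clash gate, both on $(s,x,\neg x)$.
\item For each clause $l_1\vee l_2\vee l_3$, the choice gates $(u,l_1,l_2)$ and $(s,u,l_3)$.
\item For each literal $l$ of a control variable, a gate $(s,s,l)$. It is a clash gate if $l$ is required to be false, and void otherwise.
\end{itemize}
Only the types depend on $\varphi$. For $a$ large enough, Theorem~\ref{thm:layout}, with $A$ from Lemma~\ref{lem:planar}, gives a layout of this netlist as a minor of $G$. The layout and its model are the advice.

Make the wire edges positive. Turn the triangle of a choice gate $(x,y,z)$ into the choice triangle $(x;y,z)$. In the triangle of a clash gate keep only $yz$, as a negative edge. In that of a void gate keep no edge. Replace each box by the graph of Lemma~\ref{lem:planar}, with the ports labelled $s$ marked. Its formula says that equally labelled ports have equal values, and that the gates assigned to the box are satisfied. This gives a signed minor $J$ of $G$. Let $\tau^*$ be the sum of the numbers $\tau$ of the boxes, plus the number of choice gates that are assigned triangles.

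Take a model of $J$ in $G$ whose branch sets are minimal trees. Give weight $1$ to the edges of these trees, give each edge representing an edge of $J$ its sign, and give weight $0$ to all other edges. A node of $J$ of degree greater than three is a port or lies outside the boxes and triangles. We regard the edges of its tree as additional wire edges. At nodes of degree at most three, the trees merely subdivide edges of $J$ by positive edges. For a fixed partition of the original nodes, such a subdivision does not change the least number of disagreements, and that number is attained without new coalitions. So every structure on $G$ has at least $\tau^*$ disagreements. Let $T$ be the number of positive edges minus $\tau^*$.

Suppose some structure has value $T$. Then every box and triangle attains its bound, and no wire edge is cut. By Definition~\ref{def:layout}(b) and Lemma~\ref{lem:planar}(i), all nodes labelled $s$ share a coalition. By condition (d), this is the coalition that defines truth in every box. Hence the nodes of each net are either all inside it or all outside it, and we call the net true in the former case. Every gate is then satisfied, whether it lies in a box or in a triangle. This gives a satisfying assignment of $\Psi$ with the required control values, so $\varphi$ is satisfiable.

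Conversely, take such an assignment. Make $s$ true and give each net $u$ the value $l_1\vee l_2$. In every choice gate, the first net now has the same value as one of the other two. In every clash gate, the last two nets have different values. Put the nodes of true nets in $C_1$ and those of false nets in $C_2$, and extend this to the boxes by Lemma~\ref{lem:planar}(ii). Place the unused nodes of $G$ in $C_1$. The resulting structure has at most three coalitions and value $T$.
\end{proof}

\section{Separator Theorems}\label{sec:sep}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\mathcal S$ be closed under taking subgraphs, with separator exponent $\sigma$. For any $\gamma>\sigma$, applying the separators recursively shows that the graphs in $\mathcal S$ have treewidth $O(n^\gamma)$. A decomposition of width $O(n^\gamma)$ can be found in $2^{O(n^\gamma)}$ steps~\cite{Kor}. The algorithm of~\cite{VPJ12} then solves the GCSG problem in $2^{O(n^\gamma\log n)}$ steps. So the GCSG exponent is at most $\sigma$, unconditionally.

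Now suppose that $0<\gamma<\gamma'<\sigma$, and that signed instances over $\mathcal S$ can be solved in $2^{O(n^\gamma)}$ steps. A graph of treewidth $k$ has a balanced separator of at most $k+1$ nodes. So $\mathcal S$ contains arbitrarily large graphs $G$ with $k\ge n^{\gamma'}$. Fix such a graph, together with its advice from Theorem~\ref{thm:main}. Given a formula with $m=\lfloor k/\log^ak\rfloor$ clauses, compute the weights and delete the edges of weight zero. This leaves a signed graph in $\mathcal S$, whose optimum decides the formula. We obtain circuits of size
\[
2^{O(n^\gamma)}\le2^{O(k^{\gamma/\gamma'})}=2^{m^{\gamma/\gamma'+o(1)}}
\]
for infinitely many $m$, contrary to Hypothesis H.
\end{proof}

\section{Conclusions}

We have shown that every graph of treewidth $k$ supports coalition structure generation instances as hard as 3-SAT with $k/\mathrm{polylog}\,k$ clauses, even with weights in $\{-1,0,1\}$ and three coalitions. Under Hypothesis H, separators therefore determine the complexity exponent of every class closed under taking subgraphs. Three questions remain. We have not shown that the layout can be found in polynomial time, which would make the reduction uniform. We have made no attempt to minimise the power of the logarithm. Finally, treewidth is not the right parameter for two coalitions, and it would be interesting to identify the one that is.

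\end{document}
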